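\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{Packet Loss in Place of Injected Noise: Saddle Point Escape in Non-convex Distributed Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Laplacian-weighted Gradient Descent (LGD) for allocating resources among agents with smooth, lower-bounded, non-convex costs on a connected undirected network. The known polynomial second-order guarantee for this method relies on injected noise. We show that packet loss can take its place. With one resource, suppose that each link fails independently at each iteration with probability $q\in(0,1)$. Then LGD, with a random start and a polynomially small fixed step size, reaches an approximate second-order stationary point in polynomially many iterations with high probability. Every iterate is feasible and the total cost never increases. With several resources, let each link carry the coefficients of the gradients in a fixed tight frame, as separately lost packets. The guarantee then holds for all such costs if and only if the frame has the complement property of real phase retrieval. If this property fails, or if $q=0$, exponentially many iterations can be needed with at most four agents. The degree of our polynomial bound is large.
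\end{abstract}

\section{Introduction}
In distributed resource allocation, $m$ agents share fixed amounts of $n$ resources by trading with their neighbors in a graph $\mathcal G(\mathcal V,\E)$. They seek to solve
\begin{equation}\label{eq:problem}
\min_{\theta\in(\R^n)^m}\ F(\theta)\triangleq\sum_{i=1}^m f_i(\theta_i)\qquad\text{subject to}\qquad\sum_{i=1}^m\theta_i=\mathbf r,
\end{equation}
where the cost $f_i$ is private to agent $i$ and need not be convex. In \textbf{Laplacian-weighted Gradient Descent (LGD)} \cite{ho,xiao}, each link moves resources in proportion to the difference of the marginal costs at its ends, so the constraint holds at all times. Unreliable links are usually modeled by a switching graph, and the aim is to show that convergence survives them \cite{doan,doost}.

For non-convex costs, the obstacle is saddle points. Randomly initialized gradient descent avoids strict saddle points asymptotically \cite{lee}, but it may need exponential time to do so \cite{du,zuo}. Injected noise gives polynomial time \cite{ge,jin}. Qin and Pu \cite{qin} brought this mechanism to \eqref{eq:problem} with \textbf{Noisy LGD (NLGD)}. Their agents generate Gaussian noise from a shared seed, tune it to the target accuracy, and filter it through the square root of the Laplacian. They list packet loss among the impairments left for future work.

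Less is known about randomness that an algorithm already has. The polynomial bounds in \cite{daneshmand,vlaski} assume that the noise has a uniformly positive variance along negative curvature. Almost sure avoidance is known without this assumption \cite{chen1,chen2,qiu}, but it gives no bound on the time. For randomized coordinate descent, Chen, Li and Lu expect exponential time in the worst case \cite[Remark~3.5]{chen1}.

We ask whether LGD needs injected noise at all on a lossy network. The fluctuation caused by losses on a link is proportional to the gradient difference across that link, so it vanishes at every saddle point. Moreover, an agent with a locally linear cost does not pass fluctuations on, so one part of the network can be exponentially quieter than another. On the other hand, the objective in \eqref{eq:problem} is separable. The curvature of an agent changes only when that agent trades, and trading over lossy links is random. We turn this observation into a polynomial bound.

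Our contributions, for smooth costs that are bounded below, are the following.
\begin{itemize}
\item For one resource, any connected graph and any loss rate $q\in(0,1)$, randomly initialized LGD with a polynomially small step size reaches approximate second-order stationarity in polynomial time (Theorem~\ref{th:main}). Losses are independent and affect both ends of a link. No strict saddle or non-degeneracy condition is imposed.
\item For $n$ resources, the same holds if the packets are the coefficients in a tight frame with the \emph{complement property}. This is the condition that characterizes real phase retrieval \cite{balan}. It can be met with $2n-1$ scalar packets per link, and not with fewer.
\item Both conditions are necessary. If $q=0$, or if the complement property fails, the worst-case time is exponential with at most four agents (Theorem~\ref{th:lower}). Hence a lossy network can be exponentially faster than a reliable one.
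\end{itemize}
These results separate polynomial from exponential time. Our polynomial is much larger than the bound for NLGD in \cite{qin}.

Section~\ref{sec:ass} gives the assumptions and supporting results, Section~\ref{sec:main} the main results, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:ex} discusses two examples.

\subsection{Notation}
Norms are Euclidean or spectral. Orient the edges arbitrarily and let $B$ be the node--edge incidence matrix, so that $L=BB^\top$ is the Laplacian and $\|B\|^2\le m$. Put $\hat B=B\otimes I_n$, $\hat L=L\otimes I_n$ and $N=n|\E|$. A vector $x\in\R^N$ has blocks $x_e\in\R^n$, and an $N\times N$ matrix $G$ has blocks $G_{ee'}$, for $e,e'\in\E$. The $\ell$-th coordinate vector is $\iota_\ell$.

\section{Assumptions and Supporting Results}\label{sec:ass}
\subsection{Assumptions}
\begin{assumption}[Costs]\label{as:cost}
Each $f_i:\R^n\to\R$ is bounded below, its gradient is $L^g$-Lipschitz, and its Hessian is $L^H$-Lipschitz.
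\end{assumption}
\begin{assumption}[Network]\label{as:net}
The graph $\mathcal G$ is simple, undirected and connected, with $m\ge2$.
\end{assumption}
\begin{assumption}[Random start]\label{as:init}
For some feasible $\bar\theta$ and some $\varrho>0$, we have $\theta^0=\bar\theta+\hat Bz^0$, where $z^0$ is uniform on $[-\varrho,\varrho]^N$.
\end{assumption}
Thus each link makes one random transfer at the start. We write $D$ for the largest possible value of $F(\theta^0)$ minus the infimum in \eqref{eq:problem}.

\subsection{Laplacian-weighted Gradient Descent}
Let $W^k=\bigoplus_{e\in\E}W^k_e$, with symmetric link weights $0\preceq W_e^k\preceq I_n$, and consider
\begin{equation}\label{eq:lgd}
\theta^{k+1}=\theta^k-\alpha\hat BW^k\hat B^\top\nabla F(\theta^k).
\end{equation}
Standard LGD is the case $W^k=I_N$.

\begin{definition}[\cite{qin}]
A feasible $\theta$ is an \emph{$(\epsilon,\gamma)$-second-order stationary point} if $\|\hat L^{1/2}\nabla F(\theta)\|\le\epsilon$ and $d^\top\nabla^2F(\theta)d\ge-\gamma\|d\|^2$ whenever $\sum_id_i=0$.
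\end{definition}

As in \cite{qin}, we pass to an unconstrained auxiliary function. We use $\hat B$ in place of $\hat L^{1/2}$, so that its variables are the cumulative transfers on the links.

\begin{proposition}\label{pr:edge}
Let Assumptions~\ref{as:cost}--\ref{as:init} hold, and let $\Psi(z)\triangleq F(\bar\theta+\hat Bz)$.
\begin{enumerate}
\item The iterates of \eqref{eq:lgd} are $\theta^k=\bar\theta+\hat Bz^k$, where $z^{k+1}=z^k-\alpha W^k\nabla\Psi(z^k)$. In particular, they are feasible.
\item If $\alpha\le1/(mL^g)$, then $F(\theta^k)$ is nonincreasing, $\sum_k\|z^{k+1}-z^k\|^2\le2\alpha D$, and $\|\nabla\Psi(z^k)\|^2\le2mL^gD$.
\item If $\|\nabla\Psi(z)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2\Psi(z))\ge-\gamma/m^2$, then $\bar\theta+\hat Bz$ is an $(\epsilon,\gamma)$-second-order stationary point.
\end{enumerate}
\end{proposition}

\subsection{Packet Frames}
A standard way to send a vector over an erasure channel is to send its frame coefficients separately \cite{goyal}.

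\begin{definition}
A \emph{packet frame} is a family $\U=(u_1,\dots,u_M)$ in $\R^n$ with $\sum_au_au_a^\top=I_n$. It has the \emph{complement property} if, however it is split into two subfamilies, one of them spans $\R^n$. Put
\[
\chi(\U)\triangleq\min_{\|x\|=\|y\|=1}\ \max_a\ |u_a^\top x|\,|u_a^\top y|.
\]
\end{definition}

Parts i) and ii) below are known from phase retrieval \cite{balan}.

\begin{proposition}\label{pr:frame}
\begin{enumerate}
\item $\U$ has the complement property if and only if $\chi(\U)>0$.
\item The smallest packet frames with this property have $M=2n-1$.
\item The vectors $\iota_a$ and $\iota_a\pm\iota_b$ $(a<b)$, divided by $\sqrt{2n-1}$, form a packet frame with $M=n^2$ and $\chi\ge1/(3n^2)$.
\end{enumerate}
\end{proposition}

\section{Main Results}\label{sec:main}
Fix a packet frame $\U$. Let $\xi^k_{e,a}=1$ if the exchange of packet $a$ on link $e$ succeeds at iteration $k$, and let $\xi^k_{e,a}=0$ otherwise. When an exchange fails, both ends skip that trade. Agent $i$ therefore updates
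\begin{equation}\label{eq:lossy}
\theta_i^{k+1}=\theta_i^k-\alpha\sum_{e=\{i,j\}\in\E}\ \sum_{a=1}^M\xi_{e,a}^k\,u_au_a^\top\big(\nabla f_i(\theta_i^k)-\nabla f_j(\theta_j^k)\big).
\end{equation}
This is \eqref{eq:lgd} with $W_e^k=\sum_a\xi_{e,a}^ku_au_a^\top$. For $n=1$ and $\U=(1)$ we have $\chi=1$, and \eqref{eq:lossy} is unmodified LGD on a network with failing links.

\begin{algorithm}[h]
\caption{LGD over a lossy network}
\begin{algorithmic}[1]
\REQUIRE Feasible $\theta^0$, step size $\alpha$, packet frame $\U$
\FOR{$k=0,1,2,\dots$}
\STATE Neighbors exchange the scalars $u_a^\top\nabla f_i(\theta_i^k)$, $a=1,\dots,M$, in separate packets
\STATE Each agent applies \eqref{eq:lossy}, using the exchanges that succeeded
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Packet loss]\label{as:loss}
The variables $\xi_{e,a}^k$ are independent of each other and of $z^0$, and $\mathbb P[\xi^k_{e,a}=0]=q\in[0,1)$.
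\end{assumption}

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Let Assumptions~\ref{as:cost}--\ref{as:init} and \ref{as:loss} hold, with $q>0$ and $\chi=\chi(\U)>0$. Given $\epsilon,\gamma>0$ and $0<p<1$, put
\[
\Gamma=\max\Big\{m,\,M,\,L^g,\,L^H,\,D,\,\frac1\varrho,\,\frac1\chi,\,\frac1q,\,\frac1{1-q},\,\frac1\epsilon,\,\frac1\gamma,\,\frac1p\Big\}.
\]
For every step size $0<\alpha\le\Gamma^{-c}$ there is a positive integer
\[
K\le\alpha^{-1}\big(\Gamma\log_2(1/\alpha)\big)^c,
\]
depending only on $\Gamma$ and $\alpha$, such that, with probability at least $1-p$, at least $(1-p)K$ of the iterates $\theta^0,\dots,\theta^{K-1}$ of \eqref{eq:lossy} are $(\epsilon,\gamma)$-second-order stationary points. For every loss pattern, all iterates are feasible and $F(\theta^k)$ is nonincreasing.
\end{theorem}

The choice $\alpha=\Gamma^{-c}$ makes $K$ polynomial in $\Gamma$. Neither $q>0$ nor $\chi>0$ can be removed.

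\begin{theorem}\label{th:lower}
Fix $n$, a packet frame $\U$ and $q\in[0,1)$, and let Assumption~\ref{as:loss} hold. Suppose that $q=0$ or $\chi(\U)=0$. Then there is $c_1>0$ such that, for every integer $J\ge1$, some instance satisfying Assumptions~\ref{as:cost}--\ref{as:init}, with
\[
m\le4,\qquad\varrho\ge c_1,\qquad\max\{L^g,L^H,D\}\le J^2/c_1,
\]
has the following property. For every $0<\alpha\le c_1/J$, with probability at least $1-2^{-J}$, no iterate $\theta^k$ of \eqref{eq:lossy} with $k<2^J/\alpha$ is a $(c_1,c_1)$-second-order stationary point.
\end{theorem}

Together, the theorems show that \eqref{eq:lossy} with small steps has a polynomial second-order guarantee exactly when packets are lost and the frame has the complement property.

\begin{remark}
For $n\ge2$, sending one packet per resource corresponds to an orthonormal basis, which has $\chi=0$. Some packets must therefore concern bundles of resources.
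\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{pr:edge}}
\begin{proof}
Part i) follows from $\nabla\Psi=\hat B^\top\nabla F$ and $\mathbf 1^\top B=0$. The gradient of $\Psi$ is $mL^g$-Lipschitz and $(W^k)^2\preceq W^k$, so
\[
\Psi(z^{k+1})\le\Psi(z^k)-\|z^{k+1}-z^k\|^2/(2\alpha).
\]
Together with $\|\nabla\Psi\|^2\le2mL^g(\Psi-\inf\Psi)$, this gives ii). For iii), note that $\|\nabla\Psi\|=\|\hat L^{1/2}\nabla F\|$. If $\sum_id_i=0$, routing $d$ along a spanning tree gives $d=\hat Bx$ with $\|x\|\le m\|d\|$, and $d^\top\nabla^2F\,d=x^\top\nabla^2\Psi\,x$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:frame}}
\begin{proof}
We have $\chi=0$ exactly when $\U$ lies in a union $x^\perp\cup y^\perp$ of two hyperplanes, which proves i). A family with $M\le2n-2$ splits into two parts of size less than $n$. Any $2n-1$ vectors in general position have the complement property, and multiplying them by $(\sum_au_au_a^\top)^{-1/2}$ gives a packet frame. This proves ii). In iii), the frame identity is immediate. For unit $x,y$, the matrix $Z=(xy^\top+yx^\top)/2$ has Frobenius norm at least $1/\sqrt2$, and so has an entry of modulus at least $1/(\sqrt2n)$. Hence $|u^\top Zu|\ge1/(\sqrt2n)$ for one of the unscaled vectors $u$.
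\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\paragraph{Normalization.}
Let $\alpha'$ be the power of two with $\alpha'\le\alpha<2\alpha'$. Multiply every cost by $(1-q)\alpha/\alpha'$, replace $\alpha$ by $\alpha'$, and put $V^k=W^k/(1-q)$. The iterates are unchanged. For the rescaled costs, write $g=\nabla\Psi$, $G=\nabla^2\Psi$ and $H_i=\nabla^2f_i(\theta_i)$, all as functions of $z$. A superscript $k$ denotes evaluation at $z^k$. Then
\[
z^{k+1}=z^k-\alpha V^kg^k,\qquad\mathbb E\,V^k=I_N,\qquad G=\hat B^\top\Big(\bigoplus_iH_i\Big)\hat B.
\]
Separability enters through two facts. The matrix $H_i$ depends only on the blocks $z_e$ with $e\ni i$. If distinct edges $e,e'$ meet at $i$, then $G_{ee'}=\pm H_i$.

Let $P$ be the least power of two above $(\Gamma\log_2(1/\alpha))^{c_0}$, where $c_0$ is a large absolute constant. By Proposition~\ref{pr:edge} and $n\le M$, we may assume that $P\ge2^{10}$, that $P$ bounds each of
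\[
m,\quad M,\quad N+1,\quad\frac1\chi,\quad\frac1\varrho,\quad\frac1{q(1-q)},\quad\log_2\frac1\alpha,\quad\|V^k\|,\quad\|g^k\|,\quad\sup_z\|G(z)\|,
\]
that $G$ and all $H_i$ are $P$-Lipschitz, and that for every outcome
\begin{equation}\label{eq:energy}
\sum_k\|z^{k+1}-z^k\|^2\le\alpha P.
\end{equation}
We take $c$ so large that $\alpha\le P^{-10^4}$, and set
\begin{gather*}
\tau=P^{13},\qquad\tau_1=P^{27},\qquad\bar s=P^{85},\qquad\tau_2=P^{87},\qquad T=P^{194},\\
\delta=P^{-8},\qquad\zeta=P^{-185},\qquad\eta=P^{-200},\qquad\beta=P^{-208},\qquad\beta_1=P^2\beta.
\end{gather*}
Iteration $k$ takes place at \emph{time} $\alpha k$. Throughout this subsection, named times and durations are multiples of $\beta$ in $[0,2T]$. We write $z(t)$, $G(t)$, $H_i(t)$ for the values at time $t$. The \emph{block} $I_t=\{k:t\le\alpha k<t+\beta\}$ contains $S=\beta/\alpha$ iterations. During a block, $z$ moves by at most $P^2\beta$.

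\paragraph{Silence.}
An integer level $j$ is \emph{busy} on edge $e$ at time $t$ if $2^{-j}\le\|g_e^k\|<2^{1-j}$ for at least $\alpha^{-1/3}$ indices $k\in I_t$. The \emph{silence} $s_e(t)$ is the minimum of $\bar s$ and the busy levels. Only levels with $-\log_2P\le j<\bar s$ matter, and there are at most $2\bar s$ of them. Hence
\begin{equation}\label{eq:silent}
\|g_e^k\|<2^{1-s_e(t)}\quad\text{for all but at most $\sqrt\alpha\,S$ indices }k\in I_t.
\end{equation}

\paragraph{Clusters.}
A \emph{cluster} at time $t$ is a connected component $C$ of the subgraph induced by $\{i:\|H_i(t)\|\ge\eta\}$. Let $\partial C$ be the set of its neighbors outside $C$, and let $E(C)$ be the set of edges with an end in $C$. For a node set $O$, let $G_O$ be the matrix $G$ with $H_i$ replaced by zero for $i\notin O$. Then $G_C$ is supported on $E(C)$, distinct clusters at time $t$ have disjoint edge sets, and
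\begin{equation}\label{eq:split}
\Big\|G(t)-\sum_CG_C(t)\Big\|\le P\eta.
\end{equation}
The \emph{rate} of $C$ is $\nu(C)=-\lambda_{\min}(G_C(t))$, and its silence is $s(C)=\max_{e\in E(C)}s_e(t)$. If $\nu(C)>0$, we choose measurably a corresponding unit eigenvector $v_C$. It is supported on $E(C)$.

\paragraph{Structure of the proof.}
Lemmas~\ref{le:anti} and \ref{le:cone} are tools. Lemma~\ref{le:escape} shows that the iterates can linger near a saddle point only if some cluster with positive rate is extremely silent. Lemmas~\ref{le:response}, \ref{le:rigid} and \ref{le:back} trace such a cluster back to time zero, where Lemma~\ref{le:start} excludes it.

\medskip
An outcome is a pair $\omega=(z^0,\xi)$. Fix $t$, $e$ and $j$, and let $b\in\R^n$ be a unit vector. We call $\omega'$ a \emph{$b$-kick} of $\omega$ if the two outcomes differ only in loss variables of the block $I_t$, and their runs satisfy
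\begin{equation}\label{eq:kick}
z'(t+\beta)-z(t+\beta)=\lambda(u+w),\qquad\alpha^22^{-j}\le\lambda\le\sqrt\alpha\,2^{-j},\qquad\|w\|\le2P^2\beta,
\end{equation}
where $u$ is supported on $e$, $\|u\|\le1$ and $|b^\top u_e|\ge1/P$. The next lemma adapts Erd\H{o}s's antichain argument \cite{erdos}. It is the only place where $\chi>0$ is needed.

\begin{lemma}\label{le:anti}
Fix $t,e,j$, an event $\A$ and a random unit vector $b(\omega)$. If no $\omega\in\A$ has a $b(\omega)$-kick in $\A$, then
\[
\mathbb P\big[\A\cap\{j\text{ is busy on $e$ at }t\}\big]\le\alpha^{1/7}.
\]
\end{lemma}
\begin{proof}
Put $h=2^{-j}$ and $R=\lceil\alpha^{-1/3}/P\rceil$. Let $\A_a$ consist of those $\omega\in\A$ for which $|u_a^\top b|\ge1/P$ and at least $R$ indices $k\in I_t$ satisfy $h/P\le|u_a^\top g_e^k|\le2h$. For every $k$, some $a$ has $|u_a^\top b|\,|u_a^\top g_e^k|\ge\|g_e^k\|/P$. Since $\|u_a\|\le1$ and $M\le P$, the event in the lemma lies in $\bigcup_a\A_a$.

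Fix $a$. Starting from $z(t)$, define a reference run $\tilde z^k$ through the block as follows. If fewer than $R$ indices have been marked and $h/(2P)\le|u_a^\top g_e(\tilde z^k)|\le3h$, mark $k$ and use $0$ in place of $\xi^k_{e,a}$. All other loss variables keep their values. This procedure never reads the marked variables. It therefore partitions the outcomes into cubes, on each of which only the marked variables vary. Conditionally on a cube, these are independent with their original law.

Two runs that agree at time $t$ satisfy
\begin{equation}\label{eq:diff}
\Delta^{k+1}=(I-\alpha V'^k\tilde G^k)\Delta^k-\alpha(V'^k-V^k)g^k,\qquad\Delta^k=z'^k-z^k,
\end{equation}
where $\tilde G^k$ is the average of $G$ on the segment between them. Within a block, any product of consecutive matrices $I-\alpha V'^k\tilde G^k$ is within $2P^2\beta$ of $I$. So throughout the block, each run in the cube stays within $6R\alpha Ph$ of the reference run, and its gradient stays within $6R\alpha P^2h\le h/(4P)$ of the reference gradient. It follows that a cube meeting $\A_a$ has exactly $R$ marked indices. It also follows that, at a marked index, $u_a^\top g_e^k$ has the same sign throughout the cube, and its modulus lies in $[h/(4P),4h]$.

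Order the two values of each marked variable so that moving up makes the last term of \eqref{eq:diff} a positive multiple of $u_a$ on edge $e$. If $\omega<\omega'$ in the product order, then \eqref{eq:kick} holds with $u_e=u_a$ and $\alpha h/(4P)\le\lambda\le4R\alpha Ph$. Hence $\A_a$ meets each cube in an antichain.

Some $R'\ge R/2$ marked variables have the same probability of being up, either $q$ or $1-q$. Condition on the others. An antichain in $\{0,1\}^{R'}$ with $n_l$ points of weight $l$ satisfies $\sum_ln_l/\binom{R'}l\le1$ \cite{lubell}. Its probability is therefore at most the largest atom of the binomial law, which is at most $(R'q(1-q))^{-1/2}\le2P\alpha^{1/6}$. Summing over $a$ gives $2P^2\alpha^{1/6}\le\alpha^{1/7}$.
\end{proof}

Let $\mathcal N$ be the event that $\|S^{-1}\sum_{k\in I_t}V^k-I\|\le\beta$ for every $t$. By Chebyshev's inequality, a block average of $\xi^k_{e,a}$ deviates from $1-q$ by more than $\beta/P$ with probability at most $P^2\alpha\beta^{-3}$. Thus $\mathbb P[\mathcal N]\ge1-P^{-2}$.

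\begin{lemma}\label{le:cone}
Suppose that $\mathcal N$ holds. Let $\Pi$ be the orthogonal projection onto a subspace $U$. Let $\nu\ge0$, $0<\sigma\le1$ and $\eta\le\varepsilon\le\sigma P^{-4}/8$. Consider consecutive blocks $I_t$ of total duration $d$. For each of them, let $A_t$ be symmetric and leave $U$ invariant, with $A_t\succeq(\nu+\sigma)I$ on $U$ and $A_t\preceq\nu I$ on $U^\perp$. For $k\in I_t$, let $\|\tilde G^k\|\le P$ and $\|\tilde G^k+A_t\|\le\varepsilon$. Let $Q$ be the time-ordered product of the matrices $I-\alpha V^k\tilde G^k$, or its transpose. If $\|\Pi x\|\ge P^{-3}\|x\|$, then
\[
\|\Pi Qx\|\ge(1+\beta\nu)^{d/\beta}\|\Pi x\|\qquad\text{and}\qquad\|\Pi Qx\|\ge\tfrac12P^{-3}\|Qx\|.
\]
\end{lemma}
\begin{proof}
The product over one block, and its transpose, have the form $I+\beta A_t+\beta Z$, where $\|Z\|\le P\varepsilon+2P^4\beta\le\sigma P^{-3}/4$. Suppose that $\|x-\Pi x\|\le P^3a$, where $a=\|\Pi x\|$. Then $\beta\|Zx\|\le\beta\sigma a/2$. After the block, the component in $U$ has norm at least $(1+\beta\nu+\beta\sigma/2)a$. Since $I+\beta A_t\succeq0$, the other component has norm at most $(1+\beta\nu)P^3a+\beta\sigma a/2$. The supposition is thus preserved, and both claims follow by induction.
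\end{proof}

To choose $U$, we use the fact that an interval of length $P\sigma$ contains an open interval of length $\sigma$ that avoids $N$ given eigenvalues. We also use $1+x\ge2^x$ for $0\le x\le1$. The next proof compares two runs near a saddle point, in the manner of \cite{jin,qin}.

\begin{lemma}\label{le:escape}
Outside an event of probability at most $P^{-2}$, the following holds on $\mathcal N$. If $C$ is a cluster at time $t$ with $\nu(C)\ge1/P$, and the run stays within $\delta$ of $z(t)$ during $[t,t+d]$, where $d\ge1$, then
\[
s(C)\ge\min\{\bar s,\ d/(2P)-2P\}.
\]
\end{lemma}
\begin{proof}
Fix $t,d,e$ and a level $j$ below this minimum. Let $\A$ be the event that $\mathcal N$ holds, that the run stays within $\delta$ of $z(t)$ during $[t,t+d]$, and that $e\in E(C)$ for a cluster $C$ at time $t$ with $\nu(C)\ge1/P$ and $\|(v_C)_e\|\ge1/P$. Let $b$ be the direction of $(v_C)_e$.

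Suppose that $\omega\in\A$ has a $b$-kick in $\A$. The two runs share $z(t)$, and hence the matrix $A=-\sum_{C'}G_{C'}(t)$. Choose an interval $(\nu,\nu+\sigma)\subset[1/(2P),1/P]$ with $\sigma=1/(2P^2)$ that contains no eigenvalue of $A$. Let $U$ be the span of the eigenvectors above it, so that $v_C\in U$. At time $t+\beta$, the difference $\Delta$ of the runs satisfies
\[
\|\Pi\Delta\|\ge|v_C^\top\Delta|\ge\lambda P^{-2}/2\ge P^{-3}\|\Delta\|.
\]
Afterwards it follows \eqref{eq:diff} without the last term, and $\|\tilde G^k+A\|\le P\delta+P\eta\le2P^{-7}$. By Lemma~\ref{le:cone} and $\alpha\ge2^{-P}$, its norm at time $t+d$ is at least
\[
2^{(d-\beta)/(2P)}\alpha^22^{-j}P^{-2}/2\ge P^{-2}/4>2\delta.
\]
This is impossible, so Lemma~\ref{le:anti} applies. There are at most $P^{1000}$ choices of $(t,d,e,j)$, and $\alpha^{1/7}\le P^{-1400}$. Every $v_C$ has a block of norm at least $1/P$, so a union bound proves the claim.
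\end{proof}

For $t<t'$, a coordinate $\ell$ and $k\in I_{t'}$, let $y^k$ be the gradient of $g_\ell^k$ with respect to $z(t+\beta)$, the loss variables being held fixed. With $k_0=(t+\beta)/\alpha$,
\begin{equation}\label{eq:adjoint}
y^k=(I-\alpha G^{k_0}V^{k_0})\cdots(I-\alpha G^{k-1}V^{k-1})\,G^k\iota_\ell.
\end{equation}
The next lemma says that a silent edge cannot be sensitive to an edge that was busy earlier.

\begin{lemma}\label{le:response}
Outside an event of probability at most $P^{-2}$, the following holds for all $t<t'$, all edges $e,e'$, all coordinates $\ell$ of $e'$, and all integers $\mu$ with $|\mu|\le\bar s$. Suppose that
\begin{equation}\label{eq:sens}
\|y_e^k\|\ge\max\{2^\mu,\ P^4\beta\|y^k\|\}
\end{equation}
for at least $S/P$ indices $k\in I_{t'}$, and that $j=s_e(t)$ satisfies
\begin{equation}\label{eq:lin}
\alpha^{1/3}2^{-j}\exp\big(3P^2(t'-t)\big)\le2^\mu.
\end{equation}
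Then $s_e(t)\ge\min\{\bar s,\ s_{e'}(t')+\mu-4P\}$. In particular,
\begin{equation}\label{eq:hop}
s_e(t)\ge s_{e'}(t')-5P\qquad\text{whenever}\quad0<t'-t\le P^{-7}\|G_{ee'}(t')\|.
\end{equation}
\end{lemma}
\begin{proof}
Put $d=t'-t$. The Jacobian of $z(t+\beta)\mapsto z^k$ has norm at most $\exp(P^2d)$ and Lipschitz constant at most $P^2d\exp(2P^2d)$. So $y^k$ is a $P\exp(3P^2d)$-Lipschitz function of $z(t+\beta)$.

Fix a level $j$ satisfying \eqref{eq:lin}. Let $\A_k$ be the event that \eqref{eq:sens} holds and $|g_\ell^k|\le\alpha^32^{\mu-j}$, and let $b$ be the direction of $y_e^k$. By Taylor's theorem, a $b$-kick of an outcome in $\A_k$ changes $g_\ell^k$ by at least
\[
\lambda\|y_e^k\|\Big(\frac1P-\frac2{P^2}\Big)-2P\exp(3P^2d)\lambda^2\ \ge\ \frac{\lambda2^\mu}{2P}\ >\ 2\alpha^32^{\mu-j}.
\]
Thus Lemma~\ref{le:anti} applies to $\A_k$. By Markov's inequality, the probability that $j$ is busy and $\A_k$ occurs for at least $S/(2P)$ indices is at most $2P\alpha^{1/7}$. Exclude these events for all $(t,t',e,\ell,\mu,j)$, of which there are at most $P^{1000}$.

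Now let the hypotheses hold with $j=s_e(t)<\bar s$. Then $j$ is busy, so $|g_\ell^k|>\alpha^32^{\mu-j}$ for at least $S/(2P)$ indices. By \eqref{eq:silent}, $2^{1-s_{e'}(t')}>2^{-3P+\mu-j}$, which proves the first claim.

In \eqref{eq:hop} we have $d\le P^{-6}$, and some column $\ell$ of $G_{ee'}(t')$ has norm at least $P^6d$. By \eqref{eq:adjoint}, $\|y^k-G(t')\iota_\ell\|\le3P^3d$. Hence $\|y_e^k\|\ge P^6\beta/2$ and $\|y^k\|\le2P$. So \eqref{eq:sens} and \eqref{eq:lin} hold with $2^\mu=\beta$, and $\mu\ge-P$.
\end{proof}

\begin{lemma}\label{le:start}
Outside an event of probability at most $P^{-2}$, we have $s_e(0)\le P$ whenever $\|G_{ee'}(0)\|\ge P^{-3}$ for some edge $e'$.
\end{lemma}
\begin{proof}
Fix coordinates $\ell,\ell'$ and $k\in I_0$, and consider the event that $|G_{\ell\ell'}(z^0)|\ge P^{-4}$ and $|g_\ell^k|\le\alpha$. Condition on everything except $z_{\ell'}^0$. Divide $[-\varrho,\varrho]$ into equal intervals of length between $P^{-6}/2$ and $P^{-6}$. The derivative of $g_\ell^k$ in $z^0_{\ell'}$ is within $3P^3\beta$ of $G_{\ell\ell'}(z^0)$. On an interval meeting the event, this derivative thus has constant sign and modulus at least $P^{-4}/2$. So the event has probability at most $8P^{10}\alpha$. If the conclusion fails, then by \eqref{eq:silent} the event occurs, for some $\ell,\ell'$, at half or more of the indices $k$. This has probability at most $16P^{12}\alpha$.
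\end{proof}

From now on we fix an outcome in $\mathcal N$ outside the three exceptional events. Such outcomes have probability at least $1-4P^{-2}$, and the rest of the argument is deterministic. We first show that a silent cluster has kept its curvature for a long time.

\begin{lemma}\label{le:rigid}
Let $C$ be a cluster at time $t$ with $\nu(C)\ge1/P$ and $s(C)\ge P^{12}(d+1)$, where $d\le t$. There are $e_1,e_2\in E(C)$, possibly equal, such that the following hold for all $t',t''\in[t-d,t]$.
\begin{enumerate}
\item $\|H_i(t')-H_i(t)\|\le\eta/2$ for $i\in C$, $\|H_i(t')\|\le2\eta$ for $i\in\partial C$, and $\|G_{e_1e_2}(t')\|\ge P^{-2}/2$.
\item If $t''-t'\ge\beta_1$, then $s_e(t')\ge s_{e'}(t'')-P^{11}(t''-t'+1)$ for all $e,e'\in E(C)$.
\item If $s_e(t')\ge s$ for all $e\in E(C)$, then some cluster $C'$ at time $t'$ has $\nu(C')\ge\nu(C)-3P\eta$ and $s(C')\ge s$.
\end{enumerate}
\end{lemma}
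\begin{proof}
Choose a block $(e_1,e_2)$ of $G_C(t)$ with norm at least $P^{-2}$. The third bound in i) then follows from the first two. We prove i) and ii) by backward induction on $t'$. Assume that they hold at all later times up to $t$.

For ii), we apply \eqref{eq:hop} repeatedly, losing $5P$ each time. By i), two kinds of move are available. We can go back one block while passing between distinct edges that meet in $C$. We can also go back any positive duration up to $P^{-9}/2$ while passing from $e_1$ to $e_2$, or from $e_2$ to $e_1$. Start from $e'$ at time $t''$ and reach $e_1$ in at most $m$ moves of the first kind. Then alternate between $e_1$ and $e_2$, ending at $e_1$. Finally, reach $e$ at time $t'$ in at most $m$ further moves. The middle part must fill a duration $d'$ with $2\beta\le d'\le t''-t'$, which takes $2\lceil P^9d'\rceil$ moves. The total loss is at most $5P(2m+2P^9d'+2)\le P^{11}(t''-t'+1)$.

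For i), we use the following observation. If all edges at a node $i$ have silence greater than $P$ at all times in $[t',t_2-2\beta_1]$, where $t_2\ge t'$, then
\begin{equation}\label{eq:frozen}
\|H_i(t')-H_i(t_2)\|\le\eta/2.
\end{equation}
Indeed, by \eqref{eq:silent}, each $z_e$ with $e\ni i$ moves by at most $2TP(\alpha+P\sqrt\alpha)+2P^2\beta_1\le3P^4\beta$ between $t'$ and $t_2$. So $H_i$ changes by at most $3P^6\beta$.

By ii) with $t''=t$, all edges of $E(C)$ have silence at least $P^{11}$ on $[t',t-\beta_1]$. Hence \eqref{eq:frozen} proves i) for $i\in C$. For $i\in\partial C$, let $t_2\in[t',t]$ be the first time at which $\|H_i(t_2)\|<\eta$. It exists because $\|H_i(t)\|<\eta$. Before $t_2$, inequality \eqref{eq:hop} passes silence from an edge joining $i$ to $C$ to every other edge at $i$, one block earlier. All edges at $i$ therefore have silence at least $P^{11}-5P$ on $[t',t_2-2\beta_1]$. Now \eqref{eq:frozen} gives $\|H_i(t')\|\le3\eta/2$, which completes the induction.

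For iii), the vector $\hat Bv_C$ is supported on $C\cup\partial C$. By i) and \eqref{eq:split},
\[
\sum_{C'}v_C^\top G_{C'}(t')v_C\le-\nu(C)+3P\eta<0,
\]
where the sum is over clusters at time $t'$. Their edge sets are disjoint. So one of them meets the support of $v_C$ and has rate at least $\nu(C)-3P\eta$.
\end{proof}

Lemma~\ref{le:rigid} loses silence at a fixed speed as we go back in time, which is too costly over the whole horizon. We next remove this loss at times when the iterates barely move. The price is that we may have to switch to another cluster. Call $t$ \emph{calm} if the run stays within $\delta$ of $z(t)$ during $[t-\tau,t+\tau_1]$.

\begin{lemma}\label{le:back}
Let $\tau\le t\le T$ and $\bar s/4\le s\le\bar s/2$. Let $C$ be a cluster at time $t$ with $\nu(C)\ge3/P$ and $s(C)\ge s$. Then some cluster $C'$ at time $t-\tau$ satisfies
\[
\nu(C')\ge\nu(C)-2P\zeta,\qquad s(C')\ge\begin{cases}s&\text{if $t$ is calm},\\ s-2P^{24}&\text{otherwise}.\end{cases}
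\]
\end{lemma}
\begin{proof}
If $t$ is not calm, apply parts ii) and iii) of Lemma~\ref{le:rigid} with $d=\tau$. Suppose that $t$ is calm, and put $t_0=t-\tau+\beta_1$ and $t_1=t-\beta_1$. Let $\mathcal C$ be the family of clusters at time $t$ with rate at least $1/P$. By Lemma~\ref{le:escape}, each has silence at least $P^{26}/3$. So Lemma~\ref{le:rigid} applies to each with $d=\tau$, and all their edges have silence at least $P^{25}$ at time $t_0$.

Let $O$ be the set of nodes that neither belong nor are adjacent to a member of $\mathcal C$. For $t'\in[t-\tau,t]$, put
\[
A^\circ=-\sum_{C''\in\mathcal C}G_{C''}(t),\qquad A_{t'}=A^\circ-G_O(t').
\]
The matrices $A^\circ$ and $G_O(t')$ are supported on disjoint sets of edges. Part i) of Lemma~\ref{le:rigid} gives $\|G^k+A_{t'}\|\le3P\eta$ for $k\in I_{t'}$. The set $O$ consists of the clusters outside $\mathcal C$ and of nodes with $\|H_i(t)\|<\eta$. Since $t$ is calm,
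\[
-G_O(t')\preceq(1/P+P\eta+P^2\delta)I\preceq(2/P)I.
\]
Choose an interval $(\nu,\nu+\zeta)\subset[\nu(C)-P\zeta,\nu(C)]$ containing no eigenvalue of $A^\circ$. Let $U$ be the span of the eigenvectors above it. Then $\nu\ge2/P$ and $v_C\in U$. Moreover, $U$ is supported on the set $E_1$ of edges of those members of $\mathcal C$ whose rate is at least $\nu(C)-P\zeta$. The hypotheses of Lemma~\ref{le:cone} hold with $\tilde G^k=G^k$, $\sigma=\zeta$ and $\varepsilon=3P\eta$.

Choose a coordinate $\ell$ with $|(v_C)_\ell|\ge1/P$, belonging to an edge $e'\in E(C)$. By Lemma~\ref{le:rigid}, $s_{e'}(t_1)\ge s-2P^{11}$. For $k\in I_{t_1}$, the gradient $x$ of $g_\ell^k$ with respect to $z(t_1)$ is within $4P\eta$ of $-A_{t_1}\iota_\ell$. Hence $\|x\|\le2P$ and $\|\Pi x\|\ge|v_C^\top x|\ge2P^{-2}$. The gradient $y^k$ with respect to $z(t_0+\beta)$ is obtained from $x$ by a transposed product over a duration of at least $\tau-1$. Lemma~\ref{le:cone} gives
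\[
\|\Pi y^k\|\ge2^{2(\tau-1)/P}\cdot2P^{-2}\ge P\,2^{\tau/P},\qquad\|\Pi y^k\|\ge\tfrac12P^{-3}\|y^k\|.
\]
Some $e\in E_1$ has $\|y_e^k\|\ge\|\Pi y^k\|/P$, and one edge $e$ does so for at least $S/P$ indices $k$. For the times $t_0<t_1$, condition \eqref{eq:sens} therefore holds with $\mu=\tau/P=P^{12}$. Condition \eqref{eq:lin} holds because $s_e(t_0)\ge P^{25}$. By Lemma~\ref{le:response},
\[
s_e(t_0)\ge\min\{\bar s,\ s-2P^{11}+P^{12}-4P\}\ge s+2P^{11}.
\]
Apply Lemma~\ref{le:rigid} to the member of $\mathcal C$ whose edge set contains $e$. By ii), all its edges have silence at least $s$ at time $t-\tau$. Part iii) then gives $C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Call $t\in[\tau,T)$ \emph{still} if the run stays within $\delta$ of $z(t)$ during $[t,t+\tau_2]$. We claim that $\lambda_{\min}(G(t))>-5/P$ at every still time.

Suppose not. By \eqref{eq:split}, some cluster at time $t$ has rate at least $4/P$. By Lemma~\ref{le:escape}, its silence is $\bar s$. Starting with $s=\bar s/2$, apply Lemma~\ref{le:back} at $t,t-\tau,\dots$ until a time $t_*\in[\tau,2\tau)$ is reached. We check that its hypotheses persist. The total loss of rate is at most $2P\zeta T/\tau=2P^{-3}$. By the Cauchy--Schwarz inequality, the window of each time that is not calm contributes at least $\alpha\delta^2/\tau_1$ to \eqref{eq:energy}. Each iteration lies in at most $2\tau_1/\tau$ of our windows. So at most $2P\tau_1^2/(\tau\delta^2)=2P^{58}$ of our times are not calm, and the total loss of silence is at most $4P^{82}\le\bar s/4$.

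We obtain a cluster at time $t_*$ with rate at least $3/P$ and silence at least $\bar s/4$. Lemma~\ref{le:rigid} with $d=t_*$ now gives $\|G_{e_1e_2}(0)\|\ge P^{-2}/2$ and $s_{e_1}(0)>P$. This contradicts Lemma~\ref{le:start} and proves the claim.

At a still time, $\|g^k-g(z(t))\|\le P\delta$ during $[t,t+1]$. Summing the updates over this interval and using $\mathcal N$ gives $\|g(z(t))\|\le\delta+P\beta+P^2\delta$. Hence every $k\in I_t$ satisfies $\|g^k\|\le1/P$ and $\lambda_{\min}(G^k)\ge-6/P$. The costs were rescaled by a factor of at least $1/\Gamma$. For large $c_0$, Proposition~\ref{pr:edge} therefore shows that these iterates are $(\epsilon,\gamma)$-second-order stationary points of the original problem.

Finally, each $t\in[\tau,T)$ that is not still contributes at least $\alpha\delta^2/\tau_2$ to \eqref{eq:energy}, and each iteration is counted at most $\tau_2/\beta$ times. There are thus at most $P\tau_2^2/(\beta\delta^2)=P^{191}/\beta$ such times. Together with the times before $\tau$, they make up a fraction at most $P^{-2}\le p$ of the $T/\beta$ blocks. Take $K=T/\alpha$, which obeys the stated bound for large $c$. The failure probability is at most $4P^{-2}\le p$. Feasibility and monotonicity follow from Proposition~\ref{pr:edge}.
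\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
Both constructions use the cascade of Du et al.\ \cite{du}: while the iterates wait at one saddle point, the unstable coordinate of the next one contracts. Symbols introduced below are local to each proof. For $q=0$, we realize the cascade with univariate costs. We use symmetry to make the connections between saddle points robust, as in equivariant dynamics \cite{krupa}.

\begin{proof}[Proof for $q=0$]
Here $W^k=I$. It suffices to treat $n=1$, since further resources can be given separate convex quadratic costs. Fix a smooth $44$-periodic function $\psi\le6$ such that:
\begin{itemize}
\item $\psi$ is nonincreasing on $[-21,0]$, and $\psi(x)\le\min\{-x,2\}$ on $[-20,0]$;
\item $\psi(x)=-x$ on $[-1,20]$, and $\psi<0$ on $[20,21]$;
\item on $[21,22)$, $\psi$ is strictly increasing and $\psi(x)<x-17$;
\item $\psi(x)=5+4(x-22)$ near $22$.
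\end{itemize}
Put $\varphi(s)=5-\psi(s-22)$. Then $\varphi\ge-1$, and $\varphi(s)=-4s$ near $0$. Also $\varphi$ is nondecreasing on $[1,22]$, $\varphi(2)\ge3$, and $\varphi(s)=s-17$ on $[21,22]$.

Join each of agents $1,2$ to each of agents $3,4$. Let $\mathbf r=0$, $\bar\theta=0$, $f_1'=f_2'=\psi$ and $f_3'(x)=f_4'(x)=\varphi(-x)$. Write feasible points as $\theta=(x_1,x_2,-y_1,-y_2)$, with $x_{1,2}=s\mp h$ and $y_{1,2}=s\mp w$. LGD is the Euler scheme for
\[
\dot x_i=\varphi(y_1)+\varphi(y_2)-2\psi(x_i),\qquad\dot y_i=2\varphi(y_i)-\psi(x_1)-\psi(x_2).
\]
The flow and the scheme both commute with $(h,s,w)\mapsto(-h,s,w)$ and with $(h,s,w)\mapsto(w,s+22,h)$. On a neighborhood of a small cube $Q=[-\varsigma,\varsigma]^3$ they are linear, with
\begin{equation}\label{eq:linear}
(\dot h,\dot s,\dot w)=(2h,-6s,-8w).
\end{equation}

We claim that the flow from $(\varsigma,0,0)$ converges to $(0,22,0)$. It stays in the plane $w=0$, where $\dot x_i=2\varphi(s)-2\psi(x_i)$. While $s\le2$ and $h\le16$, the inequality $\dot s\ge2\varphi(s)+2s$ keeps $s\ge0$, and
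\[
\dot h=\psi(x_1)-\psi(x_2)\ge\min\{2h,x_2\}\ge h,\qquad\dot s=2\varphi(s)-2\psi(x_1)+\dot h\ge\dot h-6.
\]
Once $h\ge12$ we have $\dot s\ge\dot h/2$. So $s$ reaches $2$ in finite time, with $h\le16$. At that moment both $\dot x_i$ are positive. The velocities satisfy $\ddot x_i=\varphi'(s)(\dot x_1+\dot x_2)-2\psi'(x_i)\dot x_i$, so they remain nonnegative while $2\le s\le22$. Neither $x_i$ can pass $22$, because $\varphi(s)\le5=\psi(22)$ on this range. The flow therefore converges to a point with $x_i\in[-16,22]$ and $\psi(x_1)=\psi(x_2)=\varphi(s)\ge3$. This forces $x_1=x_2\in[21,22]$, and then $x_1=x_2=22$, as claimed.

Let $Q'=Q+(0,22,0)$. Fix a time $t_0$ at which the flows from $(\pm\varsigma,0,0)$ lie in the interior of $Q'$. Suppose that an iterate lies in $Q$, with $|h|\le\varsigma\mathrm e^{-\sigma}$. By \eqref{eq:linear}, leaving $Q$ takes at least $\sigma/(2\alpha)$ steps. At the exit, if there is one,
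\[
\varsigma<|h|\le(1+2\alpha)\varsigma,\qquad|s|\le\varsigma\mathrm e^{-3\sigma},\qquad|w|\le\varsigma\mathrm e^{-4\sigma}.
\]
Let $\sigma\ge\sigma_0$ and $\alpha\le\alpha_0$, for suitable constants $\sigma_0\ge2$ and $\alpha_0>0$. By continuous dependence and convergence of the Euler scheme, the next $\lceil t_0/\alpha\rceil$ iterates stay close to one of the two flow segments and end in $Q'$. Since $\varphi$ is Lipschitz, $|w|$ grows by at most a constant factor meanwhile. So $|w|\le\varsigma\mathrm e^{-2\sigma}$ on arrival. By symmetry, the argument repeats in $Q'$ with $2\sigma$ in place of $\sigma$.

Choose the constant $\varrho$ so that every initial point lies in $Q$ with $|h|\le\varsigma\mathrm e^{-\sigma_0}$. After $J$ transitions, leaving the current cube takes at least $2^J/\alpha$ steps. In each cube, one of the feasible directions $(1,-1,0,0)$ and $(0,0,1,-1)$ has Rayleigh quotient $-1$. The flow segments contain no equilibrium, so $\|\hat L^{1/2}\nabla F\|$ is bounded below by a positive constant during the transitions. All these iterates have norm $O(J)$. Outside this range we modify the costs to be coercive, keeping $L^g,L^H=O(1)$ and $D=O(J)$. The conclusion holds for every initial point.
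\end{proof}

The second construction is a planar cascade, as in \cite{zuo}. We arrange it along a spiral so that the function is smooth.

\begin{proof}[Proof for $\chi=0$]
Choose unit vectors $v_1,v_2$ with $(u_a^\top v_1)(u_a^\top v_2)=0$ for all $a$. Summing over $a$ shows that $v_1\perp v_2$. Take two agents, with $f_2=0$ and $f_1(\theta_1)=\Phi(X_1,X_2)$, where $X_i=v_i^\top\theta_1$. Then \eqref{eq:lossy} gives
\[
X_i^{k+1}=X_i^k-\alpha\,\omega_i^k\,\partial_i\Phi(X^k),\qquad\omega_i^k=\sum_a\xi^k_{e,a}(u_a^\top v_i)^2\in[0,1],\qquad\mathbb E\,\omega^k_i=1-q.
\]
Call $\Omega_i=\alpha\sum_k\omega_i^k$, summed over an interval of iterations, the \emph{clock} of coordinate $i$. By Hoeffding's inequality, each of
\begin{equation}\label{eq:clock}
\Omega_1\le2\Omega_2+1,\qquad\Omega_2\le2\Omega_1+1
\end{equation}
fails on a given interval with probability at most $\exp(-8(1-q)/(9\alpha))$. If $\alpha\le c_1/J$ and $c_1$ is small, then with probability at least $1-2^{-J}$ both hold on all intervals before iteration $2^J/\alpha$. We work on this event and follow only these iterations.

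Draw a square spiral from the origin, with segments $j=0,\dots,J$ of lengths $\ell_j=10(j+1)$. It starts along the first axis and always turns left. On segment $j$, use coordinates $(x,y)$ centered at its starting point, with $x$ pointing forward and $y$ to the left. On the tube $[-2,\ell_j+2]\times[-2,2]$, put
\[
\Phi=\phi_j(x)+\tfrac12\kappa_j(x)y^2.
\]
Here $\phi_j'(x)=-x$ on $[-2,2]$, $\phi_j'(x)=8(x-\ell_j)$ on $[\ell_j-2,\ell_j+2]$, and $\phi_j'\le-1$ in between. The function $\kappa_j$ is nonincreasing, equals $8$ for $x\le\ell_j-3$, and equals $-1$ for $x\ge\ell_j-2$. We take both smooth, with derivatives of orders one to three bounded uniformly in $j$.

Only consecutive tubes meet, and the coordinates of the next tube are $(y,\ell_j-x)$. On their common square the two formulas agree, for a suitable choice of additive constants. Multiply $\Phi$ by a smooth cutoff that is supported in the tubes, equals one on the tubes of half-width one, and has bounded derivatives. This extends $\Phi$ to the plane, with $L^g,L^H,D=O(J^2)$.

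Suppose that an iterate in tube $j$ has $1<x<2$ and $0\le y\le\mathrm e^{-\sigma}$, where $\sigma\ge16$. For small $\alpha$, the coordinate $x$ is then nondecreasing and stays at most $\ell_j$, and $y$ stays nonnegative. Before $x$ reaches $\ell_j-1$, the coordinate $y$ can grow only while $x\ge\ell_j-3$. On this stretch the clock of $x$ advances by at most $3$, so that of $y$ advances by at most $7$. Thus $y\le\mathrm e^{7-\sigma}$ when $x$ reaches $\ell_j-1$. For $y$ to exceed $1$, its clock must advance by a further $\sigma-7$ or more. This takes at least $(\sigma-7)/\alpha$ iterations, and by \eqref{eq:clock} the clock of $x$ advances by at least $(\sigma-8)/2$. At that moment $1<y<2$ and
\[
0\le\ell_j-x\le\mathrm e^{-4(\sigma-8)}\le\mathrm e^{-2\sigma}.
\]
This is our supposition for tube $j+1$, with $2\sigma$ in place of $\sigma$.

Choose $\bar\theta_1=\frac32v_1+\mathrm e^{-17}v_2$, $\bar\theta_2=-\bar\theta_1$, $\mathbf r=0$ and $\varrho=\mathrm e^{-17}/\sqrt n$. The supposition then holds initially with $\sigma=16$, so the iterates cannot finish tube $J$ before iteration $2^J/\alpha$. Each of them has either $1\le x\le\ell_j-1$, where $\|\hat L^{1/2}\nabla F\|=\|\nabla\Phi\|\ge1$, or $\partial_y^2\Phi=-1$, which gives a feasible direction with Rayleigh quotient $-1/2$.
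\end{proof}

\section{Examples}\label{sec:ex}
We apply Theorem~\ref{th:main} to the two models in \cite{qin}. We report no simulations.

\subsection{Smart Grid}
The scalar costs $f_i(\theta_i)=a_i\theta_i^2-b_i\log(1+\theta_i^2)$, with $a_i,b_i>0$, satisfy Assumption~\ref{as:cost}. Hence randomly initialized LGD with a small step size has a polynomial second-order guarantee on any connected network whose links fail as in Assumption~\ref{as:loss} with $q>0$. The agents need neither a shared seed nor the matrix $L^{1/2}$.

\subsection{Multi-agent Portfolio Optimization}
The costs $f_i(\theta_i)=-\mu_i^\top\theta_i+\lambda_i\theta_i^\top\Sigma_i\theta_i+\gamma_i\log(1+\|\theta_i\|^2)$ satisfy Assumption~\ref{as:cost} when $\lambda_i\Sigma_i\succ0$. With five assets, the theorem applies once each link exchanges the marginal costs of nine bundles that form a packet frame in general position. With eight or fewer packets, the guarantee fails for the general class of costs, although these particular costs need not be hard instances.

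\section{Conclusions and Discussion}
For randomly initialized LGD with small steps, we have determined when independent, symmetric packet loss gives polynomial-time escape from saddle points. The loss rate must be positive and the packet frame must have the complement property. The second condition is automatic for one resource. Under these conditions, second-order stationarity is reached by a feasible method that uses only neighbor information and never increases the cost.

We have not tried to optimize the exponent in Theorem~\ref{th:main}, and it is far too large to guide the choice of a step size. It remains open whether packet loss can match the rate of NLGD, and how large the step size may be. Correlated losses, losses seen by only one end of a link, and delays are not covered by our analysis.

\end{document}
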